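# On the Facet Coefficients of the Feasible Subsystem Polytope in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Feasible Subsystem polytope of an infeasible system of $m$ linear inequalities in $n$ variables is the convex hull of the incidence vectors of its feasible subsystems. We ask how large the coefficients of its facets can be, when they are written as coprime integers, and how the answer depends on $n$. For $n=1$ they have absolute value at most one. We prove that for every fixed $n\ge 2$ the largest possible coefficient is
$$m^{\left(\frac12-\frac1{2n}+o(1)\right)m}.$$
The lower bound holds even for systems in general position. The exponent is $m/4$ in the plane, and as $n$ grows it approaches the exponent $m/2$ of arbitrary 0/1-polytopes. As a consequence, the formulation by Irreducible Infeasible Subsystems (IISs) can have Chvátal rank at least $(1/4-o(1))m$ for systems in only two variables.

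**Key words.** Infeasible linear systems – Feasible Subsystem polytope – facet coefficients – Chvátal rank – discrepancy of halfspaces

## 1 Introduction

We study the polytope associated with the following problem.

**MAX FS:** *Given an infeasible system $\Sigma:\{Ax\le b\}$ of $m$ inequalities in $n$ real variables, and a nonnegative weight for each inequality, find a feasible subsystem of maximum weight.*

The *Feasible Subsystem polytope* $P_{FS}(\Sigma)\subseteq\mathbb R^m$ is the convex hull of the incidence vectors of the feasible subsystems. Each minimal infeasible subsystem, or *IIS*, $S$ gives the valid *IIS-inequality* $\sum_{i\in S}y_i\le |S|-1$. Parker [15] showed that these inequalities define facets. Amaldi, Pfetsch and Trotter [3] gave a geometric proof and found that generalized antiwebs contribute just one further family of rank facets. They asked whether there are facets beyond those with coefficients $0,1,2$, which Balas and Ng [4] studied for set covering. See [16] for a branch-and-cut algorithm built on such inequalities.

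If the number of variables is unrestricted, larger coefficients do occur. The acyclic subgraph polytope of a digraph is $P_{FS}(\Sigma)$ for the system with one inequality $x_u-x_v\le-1$ per arc, and its reinforced fence facets have unbounded coefficients [12]. For arbitrary 0/1-polytopes in $\mathbb R^m$ the largest facet coefficient is $m^{m/2}2^{-O(m)}$. The upper bound is Hadamard's inequality, and the lower bound is due to Alon and Vu [2], who built on work of Håstad [10]; see also [17].

These results do not say what the geometry of $\mathbb R^n$ imposes on the facets. For $n=1$ the IISs are the edges of a bipartite graph, so the IIS-inequalities and the trivial bounds describe $P_{FS}(\Sigma)$. For every fixed $n$, MAX FS can be solved in polynomial time by inspecting the arrangement of the $m$ hyperplanes. This leads to the following question.

*How large can the facet coefficients of $P_{FS}(\Sigma)$ be if the number of variables is fixed?*

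We show that for fixed $n\ge2$ the largest coefficient, in coprime integer form, has
$$\frac{n-1}{2n}\,m\log m+O(m\log\log m)$$
bits. We are not aware of an earlier bound for $P_{FS}$ that takes $n$ into account.

The constant $\frac12-\frac1{2n}$ is also the exponent of the discrepancy of halfspaces, determined by Alexander [1] and Matoušek [13]. The closest earlier work on the matrices involved is that of Chazelle [7], who showed that incidence matrices of points and halfplanes can have many large eigenvalues. A large determinant, however, does not yield a large facet coefficient. The hyperplane through $m$ given vertices need not support the polytope, and the minors that form its normal vector may have a very large common divisor. Most of our construction serves to overcome these two obstacles with only $o(m)$ additional inequalities and no additional variable.

In Section 2 we state the main theorem, prove the upper bound, and give a criterion for the existence of a facet with a large coefficient. In Section 3 we find halfspaces with prescribed slopes whose incidence matrix on a grid has a large determinant. In Section 4 we assemble many such grids into one system, prove the lower bound, and derive the consequence for the Chvátal rank. The appendix contains the proof of an arithmetic lemma used in Section 4.

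We write $[m]:=\{1,\dots,m\}$, and logarithms are to base 2. For a matrix $R$ let $\operatorname{vol}(R):=\sqrt{\det(RR^t)}$. Denominators of rational numbers are taken in lowest terms. The constants in $O(\cdot)$ may depend on $n$.

## 2 Facet coefficients

We assume that no single inequality is infeasible, so that $P_{FS}(\Sigma)$ is full-dimensional. Each facet is then defined by a unique inequality $wy\le w_0$ in which the entries of $w$ are coprime integers. Except for the facets $y_i\ge0$, we have $w\ge0$.

**Definition 1.** *Let $\operatorname{coef}(m,n)$ be the maximum of $\|w\|_\infty$ over all facets of all polytopes $P_{FS}(\Sigma)$, where $\Sigma$ has at most $m$ inequalities in $n$ variables.*

A system is in *general position* if any $n$ rows of $A$ are linearly independent and no $n+1$ of its hyperplanes have a common point. In that case every IIS has exactly $n+1$ inequalities.

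**Theorem 1.** *For every fixed $n\ge2$,*
$$\frac{n-1}{2n}\,m\log m-O(m\log\log m)\;\le\;\log\operatorname{coef}(m,n)\;\le\;\frac{n-1}{2n}\,m\log m+O(m).$$
*The lower bound holds even for rational systems in general position.*

### 2.1 The upper bound

We need the following result on spanning trees with few crossings.

**Theorem 2 (Chazelle and Welzl [8]).** *For fixed $n\ge2$, any $m$ points in $\mathbb R^n$ have a spanning tree such that, for every halfspace, only $O(m^{1-1/n})$ edges have exactly one endpoint in it.*

*Proof of the upper bound in Theorem 1.* Let $wy\le w_0$ define a facet, let $S$ be the support of $w$, and assume $m':=|S|\ge2$. The projections to $\mathbb R^S$ of the vertices of the facet include $m'$ affinely independent vectors. Since $w$ is positive on $S$, each of them represents a maximal feasible subsystem of $S$. It therefore records exactly which inequalities of $S$ hold at some point of $\mathbb R^n$.

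Apply Theorem 2 to these $m'$ points. The differences of the incidence vectors along the edges of the tree form an $(m'-1)\times m'$ matrix of full row rank, whose kernel is spanned by the restriction of $w$ to $S$. Its entries are $0$ and $\pm1$, and each column has $O(m^{1-1/n})$ nonzero entries. Hence the average squared length of a row is $O(m^{1-1/n})$.

By Hadamard's inequality and the inequality of arithmetic and geometric means, every maximal minor has absolute value at most $\big(O(m^{1-1/n})\big)^{m/2}$. By Cramer's rule, the vector of signed maximal minors is a nonzero integer multiple of the restriction of $w$. □

### 2.2 A criterion for large coefficients

A *charge* on a finite set $X\subset\mathbb R^n$ is a function $\mu:X\to\mathbb Q$. For $H\subseteq\mathbb R^n$ we write $\mu(H):=\sum_{x\in X\cap H}\mu(x)$.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be finite and let $\mathcal G$ be a finite family of hyperplanes. Let $\mathcal H$ be a finite family of closed halfspaces whose boundaries avoid $X$. Let $\mathcal F$ consist of $\mathcal H$ and of both closed sides of each member of $\mathcal G$, and put $m:=|\mathcal F|+2n$. Suppose that:*

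*i. each point of $X$ lies on exactly $n+1$ members of $\mathcal G$, and each other point lies on at most $n$;*

*ii. the only charge with $\mu(X)=0$ and $\mu(H)=0$ for all $H\in\mathcal F$ is $\mu=0$;*

*iii. there are a point $x^*\in X$ and a charge with $\mu(X)=0$ and $\mu(H)\in\mathbb Z$ for all $H\in\mathcal F$, such that $\mu(x^*)$ has denominator $D>m$.*

*Then there is an infeasible rational system $\Sigma$ in general position, with $m$ inequalities in $n$ variables, such that $P_{FS}(\Sigma)$ has a facet with $\|w\|_\infty\ge D/m$.*

*Proof.* For weights $\omega_H$, $H\in\mathcal F$, let $W(x)$ be the total weight of the halfspaces containing $x$. By (ii), the constant function and the indicator functions of the members of $\mathcal F$ span $\mathbb Q^X$. So we can choose the weights such that $W$ is constant on $X\setminus\{x^*\}$ and smaller at $x^*$.

Replace each $H\in\mathcal H$ of negative weight by the opposite closed halfspace, with weight $-\omega_H$. This changes $W$ on $X$ by a constant, and it preserves (iii). Next add a large number $\lambda$ to the weights of both sides of every member of $\mathcal G$. By (i), this increases $W$ by $\lambda(|\mathcal G|+n+1)$ on $X$ and by at most $\lambda(|\mathcal G|+n)$ elsewhere. Now all weights are nonnegative, and $W$ attains its maximum over $\mathbb R^n$ at every point of $X\setminus\{x^*\}$, but not at $x^*$.

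Add the $2n$ inequalities of a cube containing $X$, each with a weight exceeding the total weight of $\mathcal F$. For $x\in X$, let $y(x)\in\{0,1\}^m$ record the inequalities satisfied by $x$. Increase all right-hand sides slightly, and then perturb all data by a much smaller amount to obtain a rational system $\Sigma$ in general position. Feasible subsystems remain feasible. By compactness, infeasible subsystems that contain all cube inequalities remain infeasible.

Thus the weights define a face of $P_{FS}(\Sigma)$ that contains $y(x)$ for all $x\in X\setminus\{x^*\}$ and does not contain the vertex $y(x^*)$. Some facet $wy\le w_0$ containing this face also misses $y(x^*)$. Its slack $\eta:=w_0-wy(x^*)$ is an integer with $1\le\eta\le m\|w\|_\infty$. For the charge in (iii),
$$\eta\,\mu(x^*)=\sum_{x\in X}\mu(x)\big(w_0-wy(x)\big)=-\sum_{H\in\mathcal F}w_H\,\mu(H)\in\mathbb Z .$$
Hence $D$ divides $\eta$, and $\|w\|_\infty\ge D/m>1$. In particular, $\Sigma$ is infeasible. □

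## 3 Halfspaces with a large determinant

In this section we use the Fourier method of discrepancy theory (see [5, 7]). For Section 4 it is essential to prescribe how many halfspaces have each slope, and to use almost as many halfspaces as there are points. Write $\mathrm e(x):=\exp(2\pi ix)$.

**Theorem 3 (Montgomery and Vaughan [14]).** *If the real numbers $\theta_1,\dots,\theta_K$ have pairwise distance at least $\vartheta>0$ modulo 1, then for all $a\in\mathbb C^K$,*
$$\Big|\sum_{s\ne s'}\frac{a_s\overline{a_{s'}}}{\sin\pi(\theta_s-\theta_{s'})}\Big|\le\frac1\vartheta\sum_s|a_s|^2 .$$

We have $\sum_{p=1}^L\mathrm e(\theta p)=\big(\mathrm e((L+\frac12)\theta)-\mathrm e(\frac\theta2)\big)/(2i\sin\pi\theta)$. Two applications of Theorem 3 therefore give
$$\sum_{p=1}^L\Big|\sum_s a_s\,\mathrm e(\theta_sp)\Big|^2\ge\Big(L-\frac1\vartheta\Big)\sum_s|a_s|^2. \tag{1}$$

From now on $n\ge2$ is fixed, $L$ is a sufficiently large integer, and
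$$N:=L^n,\quad k:=\lceil\log^2L\rceil,\quad \kappa:=\frac1{kL},\quad K:=\Big\lfloor\frac{kL}{k+2}\Big\rfloor,\quad r:=(L-1)K^{n-1}.$$
Note that $r=N(1-O(1/k))$.

**Lemma 2.** *For each $s\in[K]^{n-1}$ one can choose $L-1$ inequalities of the form*
$$p_n\le\kappa\,(s_1p_1+\dots+s_{n-1}p_{n-1})+\gamma, \tag{2}$$
*none of them tight at a point $p\in[L]^n$, such that their $r\times N$ incidence matrix $M$ on $[L]^n$ satisfies*
$$\log\operatorname{vol}(M)\ge N\Big(\frac{n-1}2\log L-O(\log\log L)\Big).$$

*Proof.* Put $h_s(p):=p_n-\kappa\sum_{i<n}s_ip_i$. On $[L]^n$ its values lie in $(-L,L)$. For $s\in[K]^{n-1}$ and $f\in F:=\{k+1+j/L\mid j\in[L-1]\}$, define vectors in $\mathbb C^N$ by
$$\varphi_{s,f}(p):=\mathrm e\big(fh_s(p)\big),\qquad \psi_{s,f}(p):=1-\varphi_{s,f}(p).$$

a) We first bound the Gram matrix of these vectors. Summation over $p_n$ shows that every $\varphi_{s,f}$ is orthogonal to the constant vector, and to $\varphi_{s',f'}$ whenever $f'\ne f$.

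Fix $f$ and put $\vartheta:=f\kappa$. Since $K\vartheta<1$, the numbers $-\vartheta,\dots,-K\vartheta$ have pairwise distance at least $\vartheta$ modulo 1. Moreover, $L-1/\vartheta\ge L/(k+1)$. The Gram matrix of the vectors $\varphi_{s,f}$ with this $f$ is $L$ times the $(n-1)$-fold tensor power of a matrix to which (1) applies. Hence all eigenvalues of the Gram matrix of the $r$ vectors $\varphi_{s,f}$ are at least $N/(k+1)^{n-1}$. The same holds for the vectors $\psi_{s,f}$, whose Gram matrix is obtained by adding $N$ to every entry.

b) Fix $s$, choose $\gamma$ uniformly in $[-L,L]$, and let $\chi$ be the incidence vector of (2). For $a\in\mathbb C^N$ put $G(\gamma):=\sum_pa(p)\chi(p)$. Since $\mathrm e(fL)=1$,
$$\int_{-L}^LG(\gamma)\,\mathrm e(f\gamma)\,d\gamma=\sum_pa(p)\int_{h_s(p)}^L\mathrm e(f\gamma)\,d\gamma=\frac1{2\pi if}\sum_pa(p)\psi_{s,f}(p).$$
The functions $\mathrm e(f\gamma)$, $f\in F$, are orthonormal for the uniform distribution on $[-L,L]$. If $f$ is uniform in $F$, Bessel's inequality gives
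$$\mathbb E_\gamma\Big|\sum_pa(p)\chi(p)\Big|^2\ge\lambda\;\mathbb E_f\Big|\sum_pa(p)\psi_{s,f}(p)\Big|^2,\qquad\lambda:=\frac{L-1}{(4\pi(k+2)L)^2}. \tag{3}$$

c) Choose $L-1$ such rows $\chi$ for each $s$, all independently. When the other rows are fixed, the Gram determinant is a positive semidefinite Hermitian form in the remaining row $\chi$. It is thus a sum of terms $|\sum_pa(p)\chi(p)|^2$.

By (3), we may replace the rows one at a time by independent random vectors $\sqrt\lambda\,\psi_{s,f}$ without increasing the expected Gram determinant. After all replacements, every pair $(s,f)$ occurs exactly once with probability
$$\big((L-1)!/(L-1)^{L-1}\big)^{K^{n-1}}\ge3^{-r}.$$
Together with (a), this yields
$$\mathbb E\,\operatorname{vol}(M)^2\ge\Big(\frac{\lambda N}{3(k+1)^{n-1}}\Big)^r=\Big(\frac{L^{n-1}}{O(k^{n+1})}\Big)^r .$$
Almost surely no inequality is tight at a grid point, and the lemma follows. □

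## 4 Systems with large facet coefficients

The construction has two parts. The first is a chain of grids, in which the halfspaces of Lemma 2 join each grid to the next. The determinants of the links multiply, while the charges annihilated by the chain keep only $O(N)$ degrees of freedom. The second part removes these degrees of freedom in such a way that the whole product appears in a single denominator. It needs $O(N\log L)$ inequalities, which is few compared with the roughly $kN$ inequalities of the chain.

### 4.1 Blocks and their placement

A *large block* is the image of the grid $[L]^n$ under an invertible affine map. A *small block* is such an image of $[4]\times[1]^{n-2}\times[3]$. The points of a block are ordered lexicographically by their grid coordinates $p$. A *segment* is an initial segment of this order, possibly empty.

The *grid hyperplanes* of a block are the images of those hyperplanes $p_i=\text{const}$ and $p_1+\dots+p_n=\text{const}$ that meet the grid. A block has at most $2nL$ of them. A halfspace *cuts* a block if it contains some but not all of its points.

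**Lemma 3.** *For every $g\ge0$ there are disjoint large blocks $X_1,\dots,X_{k+1}$ and $g$ small blocks, with union $X$, that have the following properties.*

*a) The family $\mathcal G$ of all grid hyperplanes satisfies condition (i) of Lemma 1. A grid hyperplane of one block has each other block strictly on one side.*

*b) For each $j\in[k]$ there are $r$ halfspaces that cut no block other than $X_j$ and $X_{j+1}$. Their incidence matrix on $X_j$ is $M$. Their incidence matrix $U$ on $X_{j+1}$ depends neither on $j$ nor on $g$, and its rows represent distinct nonempty segments.*

*c) Given two blocks, not both large, and a segment of each, there is a halfspace that cuts no other block and meets each of the two in the given segment or its complement. Which alternatives occur depends only on the two blocks.*

*The boundaries of the halfspaces in (b) and (c) avoid $X$.*

*Proof.* For a small $\delta>0$ put
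$$\xi(p):=p_1+\delta\sum_{i=2}^nL^{n-i}p_i .$$
On both grids, $1<\xi<L+1$, and $\xi$ increases by at least $\delta$ from each point to the next.

At most $L^{n-1}$ of the inequalities (2) share a value of $s_1$. So we can assign to these inequalities distinct points $\hat p\in[L]^n$ with $\hat p_1=s_1$. Replace (2) by
$$p_n\le\kappa\Big(\big(\xi(\hat p)+\tfrac\delta2\big)\,\xi(p)+\sum_{1<i<n}s_ip_i\Big)+\gamma. \tag{4}$$
As $\delta\to0$ this tends to (2). Fix $\delta$ so small that the incidence matrix on $[L]^n$ is still $M$.

Choose a center $z_j$ for each block, with no three centers collinear. For $j\in[k]$, call block $j+1$ the *successor* of block $j$ and put $v_j:=z_{j+1}-z_j$. For every other block choose a vector $v_j\ne0$ that is parallel to no line through two centers.

For each $j$ choose a generic basis of linear forms $\ell_{j1},\dots,\ell_{jn}$ subject to $\ell_{j1}(v_j)=1$ and $\ell_{ji}(v_j)=0$ for $i\ge2$. For $i\ge2$ we then have $\ell_{ji}(z_{j'}-z_j)\ne0$ unless $j'$ is $j$ or its successor. We also have $\ell_{ji}(v_{j+1})\ne0$ for $i\ge2$ and $j\in[k]$, and we scale so that $\ell_{jn}(v_{j+1})=\kappa$.

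For $\varepsilon>0$, define the grid coordinates $p$ of $x\in\mathbb R^n$ with respect to block $j$ by
$$\xi(p)=\frac{\ell_{j1}(x-z_j)}{\varepsilon^2},\qquad p_i=\frac{\ell_{ji}(x-z_j)}{\varepsilon^3}\quad(1<i<n),\qquad p_n=\frac{\ell_{jn}(x-z_j)}{\varepsilon^4}.$$
This defines the blocks. The point of block $j'$ with grid coordinates $p'$ is
$$x=z_{j'}+\varepsilon^2\xi(p')\,v_{j'}+O(\varepsilon^3). \tag{5}$$
Here all data other than $\varepsilon$ are fixed. Consider the coordinates $p$ of this point with respect to a block $j\ne j'$, as $\varepsilon\to0$. Two cases arise.

i) Block $j'$ is not the successor of block $j$. Then $\varepsilon^4p_n$ and the numbers $\varepsilon^3p_i$, $1<i<n$, have nonzero limits independent of $p'$, while $\xi(p)=O(\varepsilon^{-2})$. Hence each $p_i$, the sum of all $p_i$, and the difference of the two sides of (4) tend to $+\infty$ or $-\infty$. In each case the sign is independent of $p'$.

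ii) Block $j'$ is the successor. Then
$$\varepsilon^2\xi(p)\to1,\qquad\varepsilon p_i\to\xi(p')\,\ell_{ji}(v_{j+1})\quad(1<i<n),\qquad\varepsilon^2p_n\to\kappa\,\xi(p')\in(0,1).$$
So $p_1$, $p_n$ and $p_1+\dots+p_n$ tend to $+\infty$. Each other $p_i$ tends to $+\infty$ or $-\infty$, with a sign independent of $p'$. After multiplication by $\varepsilon^2/\kappa$, inequality (4) tends to $\xi(p')\le\xi(\hat p)+\delta/2$. This selects the segment ending at $\hat p$.

For small $\varepsilon$ we obtain (b) and the second statement of (a).

For (c), let $j,j'$ be the two blocks. Neither is the successor of the other. So there is an affine function $h$ that vanishes at $z_j$ and $z_{j'}$ but at no other center, and whose linear part $h_0$ is nonzero on $v_j$ and $v_{j'}$. Write the two segments as $\{\xi<\theta\}$ and $\{\xi<\theta'\}$, where $\theta$ and $\theta'$ are not values of $\xi$ on the grids. Choose an affine function $h'$ with $h'(z_j)=\theta h_0(v_j)$ and $h'(z_{j'})=\theta'h_0(v_{j'})$.

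By (5), on block $j$ the inequality $h(x)\le\varepsilon^2h'(x)$ reads $h_0(v_j)(\xi-\theta)\le O(\varepsilon)$, and likewise on block $j'$. For small $\varepsilon$ it has the required properties. Only finitely many halfspaces are involved, so one $\varepsilon$ serves for all of them.

Finally, translate each block, together with its grid hyperplanes, by a small generic vector. This preserves everything proved so far. The points lying on $n+1$ grid hyperplanes of one block are exactly the points of that block.

Suppose that $n+1$ grid hyperplanes from at least two blocks have a common point. The normals that come from any one block are linearly independent, because any $n$ of the forms $p_1,\dots,p_n,p_1+\dots+p_n$ are. A linear dependence among all $n+1$ normals therefore imposes a nontrivial affine equation on the translation vectors. Genericity excludes this, which completes the proof of (a). □

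A charge is *balanced* if it vanishes on every grid hyperplane. A balanced charge vanishes on every block and, by (a), on both closed sides of every grid hyperplane. Conversely, a charge that vanishes on $X$ and on all these sides is balanced.

### 4.2 The chain of large blocks

Let the rows of $Z$ be a maximal linearly independent set of incidence vectors of grid hyperplanes on $[L]^n$. Their number $t$ is at most $2nL$, so $t\log N=O(N)$.

For $J\subseteq[r]$, let $M_J$ and $U_J$ consist of the rows indexed by $J$. Let $R$ be the 0/1 matrix of the following system, where $\mu_j$ is the restriction of a charge to $X_j$:
$$Z\mu_j=0\quad(j\in[k+1]),\qquad M_J\,\mu_j+U_J\,\mu_{j+1}=0\quad(j\in[k]). \tag{6}$$
For a balanced charge, (6) says that the halfspaces of Lemma 3(b) indexed by $J$ have charge zero.

**Lemma 4.** *The set $J$ can be chosen so that $R$ has full row rank, its kernel has dimension $O(N)$, and it has two nonzero maximal minors whose absolute values $D_1,D_2$ satisfy*
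$$\log(D_2/D_1)\ge kN\Big(\frac{n-1}2\log L-O(\log\log L)\Big).$$

*Proof.* The rows of $U$ are linearly independent. So there is a set $J_0$ of size $r-t$ for which the rows of $Z$ and $U_{J_0}$ together are independent. Every row of $M$ has length at most $\sqrt N$, whence $\operatorname{vol}(M_{J_0})\ge N^{-t/2}\operatorname{vol}(M)$.

Let $\Pi$ be the orthogonal projection onto the kernel of $Z$. The eigenvalues of $M_{J_0}M_{J_0}^t$ are at most $N^2$, and $M_{J_0}\Pi M_{J_0}^t$ differs from it by a matrix of rank at most $t$. By interlacing, the product of the $r-2t$ largest eigenvalues of $M_{J_0}\Pi M_{J_0}^t$ is at least $N^{-2t}\operatorname{vol}(M_{J_0})^2$. The sum of its principal minors of order $r-2t$ is at least this product. Hence some $J\subseteq J_0$ of size $r-2t$ satisfies $\operatorname{vol}(M_J\Pi)\ge2^{-O(N)}\operatorname{vol}(M)$.

Since $\operatorname{vol}\binom{Z}{M_J}=\operatorname{vol}(Z)\operatorname{vol}(M_J\Pi)$ and $\operatorname{vol}(Z)\ge1$, the Cauchy–Binet formula shows that $\binom Z{M_J}$ has a maximal minor of absolute value at least $2^{-O(N)}\operatorname{vol}(M)$.

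The matrices $Z$ and $\binom Z{U_J}$ have full row rank, and their maximal minors have absolute value at most $2^{O(N)}$. Indeed, order the nested rows of $U_J$ by inclusion and subtract from each its predecessor. The resulting rows have disjoint supports, so the product of their lengths is at most $2^N$. Hadamard's inequality gives the bound.

Now group the rows of $R$ in two ways. In the first, $R$ is block triangular with diagonal blocks $Z,\binom Z{U_J},\dots,\binom Z{U_J}$. This gives a nonzero maximal minor with $D_1\le2^{O(kN)}$. In the second, it is block triangular with diagonal blocks $\binom Z{M_J},\dots,\binom Z{M_J},Z$. This gives a maximal minor with $D_2\ge2^{-O(kN)}\operatorname{vol}(M)^k$. Lemma 2 yields the bound on $D_2/D_1$.

The kernel has dimension
$$(k+1)(N-t)-k(r-2t)\le N+k(N-r+t)=O(N).\qquad\square$$

### 4.3 Proof of the lower bound

The next lemma turns a large determinant into a large denominator. Its proof is given in the Appendix.

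**Lemma 5.** *Let $\Lambda$ be a sufficiently large integer and let $T$ be a rational square matrix of order $u$, $1\le u\le\Lambda$. Suppose that its entries have absolute value at most $2^\Lambda$ and an even common denominator $d\le2^\Lambda$. Then there is a tridiagonal integer matrix $E$, with entries of absolute value at most $\Lambda^5$, such that $T+E$ is nonsingular and the $(u,u)$ entry of $(T+E)^{-1}$ has denominator at least $|\det T|$.*

We use the small blocks to add and subtract. To a charge on a small block associate the polynomial $\sum_p\mu(p)\sigma^{p_1-1}\tau^{p_n-1}$, as is done in discrete tomography [9]. The charge is balanced if and only if this polynomial vanishes for $\sigma=1$, for $\tau=1$, and for $\sigma=\tau$. Equivalently, it equals
$$(\alpha+\beta\sigma)(1-\sigma)(1-\tau)(\sigma-\tau)$$
for some $\alpha,\beta$. The twelve nonempty segments then have charges
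$$0,\;-\alpha,\;0,\;\alpha,\;\alpha-\beta,\;0,\;\beta-\alpha,\;\beta,\;0,\;-\beta,\;0,\;0. \tag{7}$$

Let $q$ be the charge of a segment of another block. Both $\alpha$ and $-\alpha$ occur in (7). For either choice of sign, Lemma 3(c) therefore provides a halfspace on which a balanced charge vanishes if and only if $\alpha=\pm q$. The same holds for $\beta$ and a second such charge $q'$.

We call a small block with two such halfspaces a *gate*. Its two equations determine its charge uniquely from $q$ and $q'$. By the choice of signs, any one of $\pm q\pm q'$ can be obtained as the charge of one of its segments.

*Proof of the lower bound in Theorem 1.* Let $C_1,C_2\subseteq X_1\cup\dots\cup X_{k+1}$ be the column sets of the two minors in Lemma 4. Put $I:=C_2\setminus C_1$, $I':=C_1\setminus C_2$, and $u:=|I|=|I'|$. Only $O(N)$ columns lie outside $C_1$, so $u=O(N)$. Also $u\ge1$, since $D_2>D_1$.

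Every $\mu_I\in\mathbb Q^I$ extends uniquely to a solution of (6) that vanishes outside $C_1\cup C_2$, namely by $\mu_{C_1}=-R_{C_1}^{-1}R_I\,\mu_I$. Here the subscripts of $R$ select columns. Thus $\mu_{I'}=T\mu_I$ for a square matrix $T$ with
$$|\det T|=|\det(R_{C_1}^{-1}R_{C_2})|=D_2/D_1 .$$
By Cramer's rule and Hadamard's inequality, Lemma 5 applies with $d=2D_1$ and $\Lambda=((k+1)N)^2$. Let $E$ be the resulting matrix. Its entries have $O(\log L)$ bits.

Consider the following $O(N)$ linear functions of the charge on the large blocks:
$$\mu(x)\quad(x\notin C_1\cup C_2),\qquad\qquad(\mu_{I'}+E\mu_I)_i\quad(i\in[u]). \tag{8}$$
The charge of a point is the difference of the charges of two segments, so it takes one gate. Multiplication by an entry of $E$ takes $O(\log L)$ gates, by doubling and adding. Since $E$ is tridiagonal, a sequence of $g=O(N\log L)$ gates produces all functions (8) as charges of segments of small blocks.

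Apply Lemma 3 with this $g$. Let $\mathcal H$ consist of:

- the halfspaces of Lemma 3(b) indexed by $J$, for every $j\in[k]$;
- the two halfspaces of every gate;
- for each function in (8), one halfspace from Lemma 3(c), applied to the segment that carries this function and to the empty segment of $X_1$.

We verify the conditions of Lemma 1. Condition (i) is part of Lemma 3(a).

For (ii), let $\mu$ vanish on $X$ and on all members of $\mathcal F$. Then $\mu$ is balanced and satisfies (6) and the gate equations, and all functions (8) vanish. Hence $(T+E)\mu_I=0$, and so $\mu_I=0$. It follows that $\mu$ vanishes on the large blocks and then, gate by gate, on the small ones.

For (iii), let $\mu_I$ be the last column of $(T+E)^{-1}$. Extend it to the large blocks as above, and to the small blocks by the gate equations. The resulting charge is balanced. The last function in (8) equals 1 and the others equal 0. So one member of $\mathcal F$ has charge $\pm1$ and all others have charge 0. By Lemma 5, the last entry of $\mu_I$ has denominator at least $D_2/D_1$.

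The number of inequalities is at most
$$m_L:=kN+CN\log L=kN\big(1+O(1/\log L)\big)$$
for a constant $C$. For large $L$ we have $D_2/D_1>m_L$. Lemma 1 then gives a rational system in general position and a facet with $\|w\|_\infty\ge D_2/(D_1m_L)$.

Given $m$, choose the largest $L$ with $m_L\le m$. Since $m_{L+1}/m_L=1+O(1/\log L)$, we have
$$kN=m\big(1-O(1/\log m)\big),\qquad\log L=\tfrac1n\log m-O(\log\log m).$$
The bound now follows from Lemma 4. □

### 4.4 Consequences

The *Chvátal rank* of a relaxation is the number of rounds of Chvátal–Gomory cuts needed to reach its integer hull. It is known that large facet coefficients force a large rank; Bogart, Raymond and Thomas [6] use the matrices of Alon and Vu in this way. In our setting this gives the following.

**Corollary 1.** *For every fixed $n\ge2$ there are systems $\Sigma$ with at most $m$ inequalities in $n$ variables for which the relaxation given by $0\le y\le1$ and all IIS-inequalities has Chvátal rank at least*
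$$\Big(\frac{n-1}{2n}-o(1)\Big)m .$$
*This remains true after adding all valid inequalities $wy\le w_0$ of $P_{FS}(\Sigma)$ with integer data and $\|w\|_\infty\le2^m$.*

*Proof.* Consider a polytope $\{y\mid By\le\beta\}$ in at most $m$ variables, with integer data and $|B_{ij}|\le\alpha$. Its Chvátal closure is obtained by adding the cuts $\lambda By\le\lfloor\lambda\beta\rfloor$ with $\lambda\ge0$ and $\lambda B$ integral. By linear programming duality, we may assume that $\lambda$ has at most $m$ nonzero entries. Subtracting their integer parts, we may also assume that these entries are less than 1.

So the closure has an integer description with coefficients of absolute value at most $m\alpha$. After $\rho$ rounds from either relaxation, the coefficients are at most $2^mm^\rho$. Every integer description of $P_{FS}(\Sigma)$ contains a positive integer multiple of each facet inequality, and Theorem 1 gives the bound on $\rho$. □

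**Corollary 2.** *If $n=n(m)$ tends to infinity, however slowly, then $\operatorname{coef}(m,n)=m^{(1/2+o(1))m}$.*

*Proof.* Cramer's rule and Hadamard's inequality give $\operatorname{coef}(m,n)\le m^{m/2}$. The function $\operatorname{coef}(m,n)$ is nondecreasing in $n$, so the lower bound of Theorem 1 applies with every fixed number of variables. □

## 5 Concluding Remarks

We have determined, for every fixed number of variables, the leading term of the number of bits in the largest facet coefficient of the Feasible Subsystem polytope. Geometry restricts the facets, but from two variables on it only reduces this number by the factor $1-1/n$ compared with arbitrary 0/1-polytopes. Moreover, Chvátal–Gomory cuts may need linearly many rounds even in the plane, although MAX FS is solvable there in polynomial time.

Our lower bound concerns the coprime integer form of a facet. It does not show that the ratio of two positive coefficients of one facet can be equally large, as it can for general 0/1-polytopes [2]. Is that ratio governed by the same exponent? Can the error term $O(m\log\log m)$ in Theorem 1 be reduced to $O(m)$? Can the Chvátal rank of the IIS formulation be superlinear in $m$ when $n$ is fixed?

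## Appendix

The proof of Lemma 5 is a quantitative version of the familiar fact that, for coprime integers $a$ and $b$, some number $a+xb$ is coprime to a prescribed nonzero integer. To keep $x$ small we use the following bound on Jacobsthal's function.

**Theorem 4 (Iwaniec [11]).** *There is an absolute constant $C$ such that, for any set of at most $j$ primes, $j\ge2$, every interval of at least $Cj^2\log^2j$ consecutive integers contains an integer divisible by none of these primes.*

By the Chinese remainder theorem, one can equally well avoid one arbitrary residue class modulo each of the primes.

*Proof of Lemma 5.* We add integers to the tridiagonal entries of $T$, one entry at a time and each entry at most once. At each change we exclude at most one residue class modulo each of at most $3\Lambda^2$ primes. By Theorem 4, for large $\Lambda$ there is an admissible integer in $[1,\Lambda^5]$ and another in $[-\Lambda^5,-1]$. The determinant is an affine function of the entry, so one of these two choices does not decrease its absolute value. We always take that choice.

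Let $\Delta_i$ be the leading principal minor of order $i$ of the current matrix, with $\Delta_0:=1$. Let $\nu_q$ denote the $q$-adic valuation. For a prime $q\nmid d$, all minors have $\nu_q\ge0$. For $i=1,\dots,u$ we ensure that:

i. $\nu_q(\Delta_i)\le0$ for every prime $q\mid d$;

ii. no prime $q\nmid d$ has both $\nu_q(\Delta_{i-1})>0$ and $\nu_q(\Delta_i)>0$.

Since $d$ is even, (i) implies $\Delta_i\ne0$. All entries stay at most $2^{\Lambda+1}$ in absolute value, so $d^i\Delta_i$ is a nonzero integer of absolute value at most $2^{3\Lambda^2}$. Thus this integer and $d$ each have at most $3\Lambda^2$ prime divisors.

Step $i$ changes only the entries $(i-1,i)$, $(i,i-1)$ and $(i,i)$, and hence none of $\Delta_0,\dots,\Delta_{i-1}$. For $i=1$ only the diagonal entry is changed, and (ii) is automatic.

For $i\ge2$, let $S$ be the set of primes $q\nmid d$ with $\nu_q(\Delta_{i-1})>0$. By induction, $\nu_q(\Delta_{i-2})=0$ for $q\in S$. Let $P$ be the minor with rows $[i-1]$ and columns $[i-2]\cup\{i\}$. Adding $x$ to the entry $(i-1,i)$ adds $x\Delta_{i-2}$ to $P$. By excluding one residue class modulo each $q\in S$, we achieve $\nu_q(P)=0$ for all $q\in S$. In the same way, using the entry $(i,i-1)$, we achieve $\nu_q(Q)=0$ for the minor $Q$ with rows $[i-2]\cup\{i\}$ and columns $[i-1]$. This does not affect $P$.

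Next, adding $x$ to the entry $(i,i)$ adds $x\Delta_{i-1}$ to $\Delta_i$ and affects neither $P$ nor $Q$. Let $q\mid d$. If two integers $x,x'$ both result in $\nu_q(\Delta_i)>0$, then $\nu_q((x-x')\Delta_{i-1})>0$. Since $\nu_q(\Delta_{i-1})\le0$, this forces $x\equiv x'\pmod q$. Excluding at most one residue class for each such $q$ therefore gives (i).

For $i\ge2$, the Desnanot–Jacobi identity reads
$$\Delta_i\,\Delta_{i-2}=\Delta_{i-1}\,\Delta'-PQ,$$
where $\Delta'$ is the principal minor on $[i-2]\cup\{i\}$. For $q\in S$ the right-hand side has valuation 0. Hence $\nu_q(\Delta_i)=0$, which is (ii).

At the end, the $(u,u)$ entry of $(T+E)^{-1}$ is $\Delta_{u-1}/\Delta_u$. By (ii), its denominator is divisible by $\prod_{q\nmid d}q^{\nu_q(\Delta_u)}$. By (i), this product is at least $|\Delta_u|$, and by our choices $|\Delta_u|\ge|\det T|$. □
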